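# Momentum Delays Overfitting under Heavy-Tailed Noise: Generalization Bounds without Dimension or Smoothness Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for quadratic losses have suggested that momentum harms generalization under heavy-tailed noise. We prove that the opposite holds in the worst case over bounded non-convex losses with bounded radial derivative, a class that includes bounded losses on normalized networks and the softmax error of homogeneous networks. For the continuous-time limit of stochastic gradient descent with momentum (SGDm) under isotropic $\alpha$-stable noise, the generalization error at time $t$ is $O(\sqrt{(1+t)/n})$. The constant is explicit and involves no dimension, Lipschitz constant or smoothness constant. Without momentum no such bound exists: for every $1<\alpha<2$ and every noise level, some loss in the same class makes SGD overfit completely in an arbitrarily short time. For Gaussian noise our bound becomes uniform in time. For $\alpha<2$ we show that this uniformity fails, so momentum delays overfitting but does not exclude it. The upper bound also holds for mini-batch SGDm in the small step-size limit.

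## 1 Introduction

In supervised learning one seeks a parameter $\theta\in\mathbb R^d$ with small population risk $\mathbb E_{x\sim\mathcal D}f(\theta,x)$. One has access only to an i.i.d. sample $X_n=(x_1,\dots,x_n)$ and to the empirical risk $\widehat F(\theta)=\frac1n\sum_{i}f(\theta,x_i)$.

Heavy tails enter the minimization of $\widehat F$ in two ways. They can emerge from SGD itself (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021), and they can be injected on purpose (Wan et al., 2024). We study heavy-tailed SGDm with step-size $\eta$, friction $\gamma>0$, noise level $\zeta>0$ and weight decay $\lambda\ge0$:

$$
\begin{aligned}
V_{k+1}&=(1-\eta\gamma)V_k-\eta\lambda\Theta_k-\eta\nabla\tilde F_{k+1}(\Theta_k)+\zeta\,(L_{(k+1)\eta}-L_{k\eta}),\\
\Theta_{k+1}&=\Theta_k+\eta V_{k+1}.
\end{aligned}\tag{1}
$$

Here $L$ is a rotationally symmetric $\alpha$-stable process, and $\tilde F_{k+1}$ averages the loss over a fresh uniformly drawn mini-batch. As $\eta\to0$, the recursion converges to

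$$
d\theta_t=v_t\,dt,\qquad dv_t=-\big(\gamma v_t+\lambda\theta_t+\nabla\widehat F(\theta_t)\big)dt+\zeta\,dL_t.\tag{2}
$$

Dropping the inertia gives SGD with the same effective learning rate and the same noise:

$$
\gamma\,d\vartheta_t=-\big(\lambda\vartheta_t+\nabla\widehat F(\vartheta_t)\big)dt+\zeta\,dL_t.\tag{3}
$$

For (3), Raj et al. (2023a,b) proved stability bounds that depend on the dimension and on the regularity of the loss. Dupuis and Şimşekli (2024) proved PAC-Bayes bounds in terms of $\int_0^t\mathbb E\|\nabla\widehat F\|^2ds$, under an additional assumption on the density of the process.

Dang et al. (2025) began the study of generalization for (2). On quadratic losses their stability bound is larger with momentum than without, and they asked how momentum and heavy tails interact. Other analyses of momentum methods by stability, which also involve regularity constants of the loss, include Attia and Koren (2021), Chen et al. (2026) and Lei et al. (2026).

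For Gaussian noise there is a guarantee of a different kind. Harel et al. (2025) bounded the generalization error of Langevin dynamics, at all times, using only the temperature and the size of the loss. Their proof relies on a Gibbs stationary distribution, which neither (2) nor (3) has when $\alpha<2$.

We ask whether heavy-tailed noise can also control overfitting on an arbitrarily rough landscape. The answer depends on whether momentum is used. Our contributions are as follows.

- We prove an entropy inequality for (2) that needs no stationary distribution (Theorem 1). It yields a generalization bound that depends on the loss only through bounds on $f$ and $\langle\theta,\nabla f\rangle$ (Theorem 2, Corollary 3). To our knowledge, this is the first bound for heavy-tailed dynamics with no dimension, gradient norm or curvature in it.
- We show that momentum is necessary. On the same class of losses, (3) can overfit immediately at any noise level (Theorem 5, Corollary 6).
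- We show that the time-uniform Gaussian bound fails for every $1<\alpha<2$, even with momentum (Theorem 8).
- We prove the entropy inequality in discrete time for any batch-size, and recover the generalization bound as $\eta\to0$ (Theorem 9, Corollary 10).

The worst-case generalization error over our class is therefore as follows.

| Noise | SGD (3) | SGDm (2) |
|---|---|---|
| $\alpha=2$ | $O(n^{-1/2})$ at all times (Harel et al., 2025) | $O(n^{-1/2})$ at all times |
| $1<\alpha<2$ | Arbitrarily close to $1$ at every positive time | $O(\sqrt{(1+t)/n})$; can be near $1/2$ at late times |

Several ingredients come from earlier work. Clerico et al. (2025) used the fact that momentum methods contract volume at a rate independent of the loss to prove PAC-Bayes bounds for deterministic algorithms. Their bound for momentum contains a term proportional to $d$ and a density ratio evaluated along the run. We remove both by letting the prior evolve with the noise. Time-dependent Gaussian priors appear in Mou et al. (2018), and conditioning on the subordinator of a stable process is a standard device (Zhang, 2013). Theorem 8 uses the Lévy ratchet effect known in physics (del-Castillo-Negrete et al., 2008; Dybiec et al., 2008).

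## 2 Technical Background and Notations

**Alpha-stable processes.** Throughout, $1<\alpha\le2$ and $\mathbb Ee^{i\langle u,L_t\rangle}=e^{-t\|u\|^\alpha}$. We write $\zeta L_t=B_{S_t}$, where $B$ is a standard Brownian motion and $S$ is an independent subordinator with

$$\mathbb Ee^{-uS_t}=\exp\big(-t\zeta^\alpha(2u)^{\alpha/2}\big).$$

For $\alpha=2$ this means $S_t=2\zeta^2t$. We denote by $\mathbb E^S$ the expectation given $S$ and $X_n$.

**Temperature and initialization.** Define

$$
T:=2\zeta^2\Big(\frac{\Gamma(1+\alpha/2)}{2\gamma}\Big)^{2/\alpha},\qquad \omega:=\sqrt{\gamma^2+\lambda}.\tag{4}
$$

For $\alpha=2$, $T=\zeta^2/\gamma$ is the usual temperature. The parameters start from $\mathcal N(0,\sigma_\theta^2I)$ and the velocity from $\mathcal N(0,\sigma_v^2I)$, independently of each other and of everything else, with $\sigma_\theta,\sigma_v>0$. The initialization is *matched* if $\lambda>0$, $\sigma_\theta^2=T/\lambda$ and $\sigma_v^2=T$.

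**The reference law.** Let $\mu_t$ be the law of $(\theta_t,v_t)$ given $S$ and $X_n$. Let $\pi_t$ be the same law for $f=0$. It does not depend on the data, and $\pi_t=\mathcal N(0,\Sigma_t\otimes I_d)$, where

$$
d\Sigma_t=(A\Sigma_t+\Sigma_tA^\top)\,dt+e_2e_2^\top dS_t,\qquad A=\begin{pmatrix}0&1\\-\lambda&-\gamma\end{pmatrix},\qquad \Sigma_0=\mathrm{diag}(\sigma_\theta^2,\sigma_v^2).\tag{5}
$$

Define the scalar processes $a_t,b_t,c_t$ by

$$
P_t:=T\,\Sigma_t^{-1}=\begin{pmatrix}a_t&-b_t\\-b_t&c_t\end{pmatrix}.\tag{6}
$$

They have finite variation. Since $\Sigma_t\succeq e^{At}\Sigma_0e^{A^\top t}$, they are bounded by a deterministic constant on every bounded time interval. The quantity $T/c_t$ is the variance of a velocity coordinate given the position under $\pi_t$, so it acts as an instantaneous temperature.

**Relative entropy.** We use four standard properties of $\mathrm{KL}$: convexity, the data processing inequality, joint lower semicontinuity under weak convergence, and the Donsker–Varadhan inequality

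$$\int h\,d\mu\le\mathrm{KL}(\mu\|\pi)+\log\int e^h\,d\pi.$$

**Generalization error.** Performance is measured by any measurable loss $\ell(\theta,x)\in[0,1]$, for instance the classification error or the rescaled training loss. Put

$$\hat R(\theta)=\frac1n\sum_i\ell(\theta,x_i),\qquad R(\theta)=\mathbb E_{x\sim\mathcal D}\,\ell(\theta,x),\qquad \mathrm{gen}(\theta)=\mathbb E\big[R(\theta)-\hat R(\theta)\big].$$

We use the following PAC-Bayes theorem (Maurer, 2004). For $n\ge8$ and any prior $\pi$ independent of the data, with probability at least $1-\delta$, all posteriors $\mu$ satisfy

$$
\mathrm{kl}\Big(\int\hat R\,d\mu\,\Big\|\int R\,d\mu\Big)\le\frac{\mathrm{KL}(\mu\|\pi)+\log(2\sqrt n/\delta)}{n}.\tag{7}
$$

Here $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

## 3 Assumptions and the Generalization Bound

**Assumptions.** The first condition is qualitative. Its constant never enters the bounds of this section.

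**Condition H1.** For every $x$, the function $f(\cdot,x)$ is differentiable with Lipschitz gradient.

**Condition H2.** There is $M>0$ such that $0\le f(\theta,x)\le M$ and $|\langle\theta,\nabla f(\theta,x)\rangle|\le M$ for all $\theta$ and $x$.

Condition H2 restricts the slope only along rays through the origin. In the other $d-1$ directions the loss can be arbitrarily steep and oscillatory. Two families of examples are the following.

- For a scale-invariant model, such as a fully normalized network, $\langle\theta,\nabla f\rangle=0$. Every bounded nonnegative loss then satisfies H2.
- Suppose the $K$ logits of a classifier are positively homogeneous of degree $k$ in $\theta$, as in a bias-free ReLU network of depth $k$. Let $p$ be the softmax output, $H(p)$ its entropy, and $f=1-p_y$ for the label $y$. Then $\langle\theta,\nabla f\rangle=-kp_y(\log p_y+H(p))$. So H2 holds with $M=\max\{1,k\log K\}$, whatever the width.

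These examples satisfy H1 after a regularization. Averaging $f(G\theta,x)$ over matrices $G$ with a smooth density supported near the identity makes the loss smooth away from $0$ and preserves H2. Multiplying by a smooth compactly supported cutoff in $\log\|\theta\|$, with slope at most $1$ and equal to $1$ on an arbitrarily large interval, gives H1 and at most doubles $M$.

**Generalization bound.** Write $\bar F_s=\mathbb E^S\widehat F(\theta_s)$ and $\bar W_s=\mathbb E^S\langle\theta_s,\nabla\widehat F(\theta_s)\rangle$.

**Theorem 1.** *Assume H1. For every dataset, every path of $S$ and every $t>0$,*

$$
\mathrm{KL}(\mu_t\|\pi_t)\le\mathcal J_t:=\frac1T\Big(-\int_0^tc_s\,d\bar F_s+\int_0^tb_s\bar W_s\,ds\Big).\tag{8}
$$

The first term is the decrease of the training loss divided by the instantaneous temperature, as in the Clausius inequality of thermodynamics. The second term vanishes for scale-invariant losses. The proof uses only that $S$ is nondecreasing and right-continuous, so (8) holds for any time-changed Brownian noise.

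The temperature fluctuates forever when $\alpha<2$. The next theorem controls the effect of these fluctuations.

**Theorem 2.** *Assume H1 and H2. For every dataset and every $t>0$, we have $\mathbb E[\mathcal J_t\mid X_n]\le\mathcal I_t$, where $\mathcal I_t$ can be chosen as follows.*

*(i) For any $\lambda\ge0$ and any $\sigma_\theta,\sigma_v>0$,*

$$\mathcal I_t=\frac{3M\omega}{\gamma}\Big(\frac1{\sigma_v^2}+\frac1{\omega^2\sigma_\theta^2}\Big)+\frac{5M\omega t}{T}.$$

*(ii) For the matched initialization,*

$$\mathcal I_t=\frac MT\Big(1+10\sqrt{2-\alpha}\;\omega t\Big).$$

**Corollary 3.** *Assume H1 and H2. For every $d$, $\mathcal D$ and $\ell$,*

$$|\mathrm{gen}(\theta_t)|\le\sqrt{\frac{\mathcal I_t}{2n}}.$$

*If $n\ge8$, then with probability at least $1-\delta$ over $X_n$,*

$$\mathrm{kl}\Big(\mathbb E[\hat R(\theta_t)\mid X_n]\,\Big\|\,\mathbb E[R(\theta_t)\mid X_n]\Big)\le\frac{\mathcal I_t+\log(2\sqrt n/\delta)}{n}.$$

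All proofs are in the Appendix.

**Remark 4.** At $\alpha=2$, part (ii) gives $\mathcal I_t=M/T$ for all $t$, which is the momentum analogue of the bound of Harel et al. (2025). For $\alpha<2$ and $\lambda\le\gamma^2$, the factor $\omega t$ is of order $\gamma t$. In terms of (1), this is the number of iterations times one minus the momentum coefficient. The second inequality of Corollary 3 gives the rate $1/n$, up to a logarithm, when the training error is of that order.

## 4 Comparison with SGD

One might expect a sufficiently large noise level to give SGD a similar guarantee. It does not.

**Theorem 5.** *Let $1<\alpha<2$ and $n\ge1$. Let $\gamma,\zeta,\lambda,\sigma_\theta,M,t_0>0$ and $\varepsilon\in(0,1)$ be arbitrary. In dimension $d=2\lceil2n/\varepsilon\rceil$ there are a distribution $\mathcal D$ and a smooth loss $f$ satisfying H1 and H2 such that, for $\ell=f/M$ and all $t\ge t_0$,*

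$$\mathbb E\hat R(\vartheta_t)\le\varepsilon\qquad\text{and}\qquad\mathbb ER(\vartheta_t)\ge1-\varepsilon.$$

Taking $\varepsilon=t_0=1/n$ and applying Corollary 3 separates the actual generalization errors of the two algorithms.

**Corollary 6.** *Fix $1<\alpha<2$ and $\gamma,\zeta,\lambda,\sigma_\theta,\sigma_v>0$. There is a sequence of learning problems with $M=1$ and $\ell=f$ such that, as $n\to\infty$, for every sequence $t_n=o(n)$,*

$$\inf_{t\ge1/n}\mathrm{gen}(\vartheta_t)\to1\qquad\text{and}\qquad\sup_{t\le t_n}|\mathrm{gen}(\theta_t)|\to0.$$

Here is the intuition. A well of fixed depth and width $w$ attracts SGD in a time of order $w^2$. The noise needs a time of order $w^\alpha$ to move the iterate by $w$. For $\alpha<2$ the attraction wins in narrow wells, at any noise level. In contrast, the drift of (2) has divergence $-\gamma d$ for every loss, so a narrow well cannot compress its law any faster than a wide one.

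The effect is already visible on quadratics. If $Z$ has characteristic function $e^{-|su|^\alpha}$, we call $s\ge0$ its scale. In a well of curvature $h$, the typical loss is then of order $hs^2$.

**Proposition 7.** *Let $d=1$, $\lambda=0$ and $\widehat F(\theta)=h\theta^2/2$ with $h>0$. The stationary scales of $\vartheta$ and $\theta$ satisfy*

$$hs_{\rm SGD}^2=\frac{\zeta^2}{(\alpha\gamma)^{2/\alpha}}\Big(\frac{\gamma^2}{h}\Big)^{2/\alpha-1},\qquad hs_{\rm SGDm}^2\ge\frac{\zeta^2}{(2\gamma)^{2/\alpha}}\ge\frac T2.$$

For $\alpha<2$, the temperature of SGD thus tends to zero in sharp directions, while that of SGDm stays bounded below. This is consistent with the comparison of Dang et al. (2025). They use an unbounded Lipschitz loss, which is sensitive to the wider spread of SGDm. For bounded losses, the same spread obstructs memorization.

## 5 Long-Time Behavior

For Gaussian noise and matched initialization, $\mathcal I_t=M/T$ for all $t$ and $\lambda$. We now show that no bound in terms of $M$, $T$, $\gamma$ and $\alpha$ alone holds when $\alpha<2$. We take $\gamma=\zeta=1$, which can be arranged by rescaling time and space.

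**Theorem 8.** *Let $1<\alpha<2$, $\gamma=\zeta=1$, $M>0$, $n\ge1$, $\varepsilon\in(0,1/2)$ and $q\in(1/\alpha,1)$. There is $C>0$ such that the following holds for all large $t$. With $\lambda=Tt^{-2q}$ and the matched initialization, there are $d$, $\mathcal D$, a loss $f$ satisfying H1 and H2, and a $\{0,1\}$-valued loss $\ell$ such that*

$$\mathbb E\hat R(\theta_t)\le\varepsilon,\qquad\mathbb ER(\theta_t)\ge\tfrac12-\varepsilon,\qquad\mathbb E\,\mathrm{KL}(\mu_t\|\pi_t)\ge t^{2-2q}/C.$$

The constant $M$ can be arbitrarily small. Together with Theorem 2, this shows that the worst-case relative entropy over $0<\lambda\le1$ grows polynomially in $t$, with an exponent between $2-2/\alpha$ and $1$.

## 6 Discrete-Time Analysis

Let $0<\eta<1/\gamma$, and let $\beta=1-\eta\gamma$ be the momentum coefficient. Let $\mu^\eta_k$ be the law of $(\Theta_k,V_k)$ given $S$ and $X_n$. Let $\pi_k^\eta=\mathcal N(0,\Sigma^\eta_k\otimes I_d)$ be the same law for $f=0$.

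The matrix $\Sigma_k^\eta$ is positive definite, because the linear part of (1) acts on each coordinate pair by a matrix of determinant $\beta$. Define $a^\eta_k,b^\eta_k,c^\eta_k$ from $\Sigma_k^\eta$ as in (6).

**Theorem 9.** *Assume H1. For every dataset, batch-size, path of $S$ and $N\ge1$,*

$$
\mathrm{KL}(\mu_N^\eta\|\pi_N^\eta)\le\frac1T\sum_{k=0}^{N-1}\mathbb E^S\Big[\frac\eta\beta\big\langle\nabla\widehat F(\Theta_k),\,b^\eta_k\Theta_k-c^\eta_kV_k\big\rangle+\frac{\eta^2c_k^\eta}{2\beta^2}\big\|\nabla\tilde F_{k+1}(\Theta_k)\big\|^2\Big].\tag{9}
$$

*If $\eta=t/N$ and $N\to\infty$, the right-hand side converges to $\mathcal J_t$. Moreover, $\mu_N^\eta\to\mu_t$ and $\pi_N^\eta\to\pi_t$ weakly.*

**Corollary 10.** *Assume H1 and H2, and let $\eta=t/N$. For every batch-size and every measurable $\ell$ with values in $[0,1]$,*

$$\limsup_{N\to\infty}|\mathrm{gen}(\Theta_N)|\le\sqrt{\frac{\mathcal I_t}{2n}}.$$

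## 7 Conclusion

Under Gaussian noise, SGD and SGDm obey the same temperature-based generalization bound. Under heavy-tailed noise they do not. SGD can memorize the sample at once, at any noise level. SGDm needs a time of order at least $n$ to reach a constant generalization error, in any dimension and for any loss in our class.

**Limitations and future work.** We have not determined the exact growth exponent in $[2-2/\alpha,1]$. In Theorem 8 the weight decay decreases with $t$, so the worst case at fixed $\lambda$ remains open. The upper bound uses isotropic noise and a random initial velocity. The step-size at which the limit in Corollary 10 is approached may depend on the dimension and on the smoothness of the loss. Finally, the results concern the generalization gap and do not guarantee a small training loss.

# Appendix

Appendices A, B, C and D prove the results of Sections 3, 4, 5 and 6, respectively. Theorem 1 is deduced from Theorem 9, whose proof in Appendix D.1 uses no other result of the paper.

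## A Proofs of the Results in Section 3

### A.1 Proof of Theorem 1

Take $\eta=t/N$. By Theorem 9 and lower semicontinuity,

$$\mathrm{KL}(\mu_t\|\pi_t)\le\liminf_{N\to\infty}\mathrm{KL}(\mu^\eta_N\|\pi^\eta_N)\le\mathcal J_t.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Fix the dataset. Put $u=c^{\alpha/2}$ and $\kappa=2/\alpha-1\in[0,1)$, so that $c=u^{1+\kappa}$. For a process $Y$, write $\mathcal LY$ for its drift, meaning that $Y_t-\int_0^t\mathcal LY_s\,ds$ is a martingale in the filtration of $S$. Lemma 11 below gives

$$
\mathcal Lc=2b+2\gamma c(1-u),\qquad\mathcal La=-2\lambda b-2\gamma\frac{ub^2}{c},\qquad\mathcal L\log\det P=2\gamma\big(1-(1+\kappa)u\big).\tag{10}
$$

The process $\bar F_s$ is absolutely continuous, takes values in $[0,M]$, and depends only on the path of $S$ up to time $s$. It is therefore predictable. Integration by parts gives

$$-\int_0^tc\,d\bar F=c_0\bar F_0-c_t\bar F_t+\int_{(0,t]}\bar F\,dc.$$

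In expectation we may replace $dc$ by $\mathcal Lc\,ds$. Since $|\bar W_s|\le M$, we obtain

$$
T\,\mathbb E\mathcal J_t\le Mc_0+2\gamma M\,\mathbb E\int_0^tc(1-u)^+ds+3M\,\mathbb E\int_0^t|b|\,ds.\tag{11}
$$

The two integrals depend only on the $2\times2$ process (5).

**Part (i).** For $u\le1$ we have $c\le u$, so $c(1-u)^+\le1/4$. Next, we use (10), $\gamma\le\omega$, and the inequality $2|b|/\omega\le ub^2/(c\omega^2)+c/u$ to get

$$
\frac{\mathcal L(a+\omega^2c)}{2\gamma\omega^2}=\frac{\gamma b}{\omega^2}-\frac{ub^2}{c\omega^2}+c(1-u)\le-\frac{|b|}\omega+u^\kappa(1+u-u^2).
$$

The last term is at most $5/4$. This is clear for $u\le1$. For $u\ge1$, the term is either negative or at most $u(1+u-u^2)=1-(u-1)^2(u+1)\le1$.

Since $a+\omega^2c\ge0$, integrating gives

$$\mathbb E\int_0^t|b|\,ds\le\frac54\omega t+\frac{\omega}{2\gamma}\Big(c_0+\frac{a_0}{\omega^2}\Big).$$

Substituting into (11), with $c_0=T/\sigma_v^2$ and $a_0=T/\sigma_\theta^2$, proves (i).

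**Part (ii).** Let

$$\Psi=\frac a\lambda+c-2-\log\frac{\det P}{\lambda}.$$

This equals $\operatorname{tr}Q-2-\log\det Q$ for the positive definite matrix $Q=\mathrm{diag}(\lambda^{-1/2},1)\,P\,\mathrm{diag}(\lambda^{-1/2},1)$. Hence $\Psi\ge0$. The matched initialization gives $\Psi_0=0$ and $c_0=1$. By (10),

$$\frac{\mathcal L\Psi}{2\gamma}=-(c-1)(u-1)-\frac{ub^2}{\lambda c}+\kappa u.$$

Write $\overline Y=\frac1t\mathbb E\int_0^tY_s\,ds$. Since $(c-1)(u-1)\ge(u-1)^2$ and $\mathbb E\Psi_t\ge0$,

$$\overline{(u-1)^2}+\overline{ub^2/(\lambda c)}\le\kappa\,\overline u.$$

In particular $(\overline u-1)^2\le\overline u$, so $\overline u\le3$. The Cauchy–Schwarz and Jensen inequalities now give

$$
\overline{c(1-u)^+}\le\overline{|u-1|}\le\sqrt{3\kappa},\qquad\overline{|b|}\le\Big(\overline{ub^2/c}\;\cdot\;\overline{u^\kappa}\Big)^{1/2}\le3\sqrt{\kappa\lambda}.
$$

By (11),

$$T\,\mathbb E\mathcal J_t\le M\big(1+\sqrt\kappa\,(2\sqrt3\,\gamma+9\sqrt\lambda)\,t\big).$$

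Finally, $2\sqrt3\,\gamma+9\sqrt\lambda\le\sqrt{93}\,\omega\le10\omega$ and $\kappa\le2-\alpha$. $\blacksquare$

### A.3 Technical Lemma

**Lemma 11.** *The identities (10) hold.*

*Proof.* The $dt$ part of (5) gives $\dot P=-PA-A^\top P$. It therefore contributes $-2\lambda b$ to the drift of $a$, $2b+2\gamma c$ to that of $c$, and $2\gamma$ to that of $\log\det P$.

Let $\alpha<2$, so that $S/T$ is a pure jump subordinator. Denote its Lévy measure by $\nu$. By the Sherman–Morrison formula, a jump of $S/T$ of size $s$ changes $a$, $c$ and $\log\det P$ by

$$-\frac{b^2s}{1+cs},\qquad-\frac{c^2s}{1+cs},\qquad-\log(1+cs),$$

respectively. By (4),

$$\int(1-e^{-ws})\,\nu(ds)=\frac{2\gamma\,w^{\alpha/2}}{\Gamma(1+\alpha/2)}.$$

We combine this with the formulas

$$\frac{cs}{1+cs}=\int_0^\infty(1-e^{-wcs})e^{-w}dw,\qquad\log(1+cs)=\int_0^\infty(1-e^{-wcs})e^{-w}\frac{dw}w.$$

Tonelli's theorem gives

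$$\int\frac{cs}{1+cs}\,\nu(ds)=2\gamma u,\qquad\int\log(1+cs)\,\nu(ds)=2\gamma\cdot\frac2\alpha\,u.$$

This yields (10). The compensators are bounded on bounded time intervals, because $a,b,c$ are bounded and $b^2/c\le a$. The compensated processes are therefore martingales of integrable variation.

For $\alpha=2$ we have $dS=2\gamma T\,dt$. The noise then contributes $-2\gamma Pe_2e_2^\top P$ to $\dot P$, which gives (10) with $u=c$. $\blacksquare$

### A.4 Proof of Corollary 3

Let $\tau>0$ and $Z=\int e^{\tau(R-\hat R)}d\pi_t$. The Donsker–Varadhan inequality and $|R-\hat R|\le1$ give

$$\tau\int(R-\hat R)\,d\mu_t-\log Z\le\min\{\mathrm{KL}(\mu_t\|\pi_t),2\tau\}.$$

Since $\pi_t$ is independent of the data, Hoeffding's lemma gives $\mathbb E\log Z\le\log\mathbb EZ\le\tau^2/(8n)$. The same argument applies to $\hat R-R$. Hence

$$
\tau\,|\mathrm{gen}(\theta_t)|\le\mathbb E\min\{\mathrm{KL}(\mu_t\|\pi_t),2\tau\}+\frac{\tau^2}{8n}.\tag{12}
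$$

Theorems 1 and 2, with $\tau=\sqrt{8n\mathcal I_t}$, prove the first claim.

For the second claim, apply (7) to hypotheses $(S,\theta,v)$. Take as posterior the law of $(S,\theta_t,v_t)$ given $X_n$, and as prior the same law for $f=0$. Both have the same $S$-marginal, so their relative entropy is $\mathbb E[\mathrm{KL}(\mu_t\|\pi_t)\mid X_n]\le\mathcal I_t$. $\blacksquare$

## B Proofs of the Results in Section 4

Here and in Appendix C, $\chi$ is a fixed smooth nondecreasing function with $\chi=0$ on $[0,1/4]$, $\chi=1$ on $[1,\infty)$ and $s\chi'(s)\le1$. Such a function exists because $\log4>1$.

### B.1 Proof of Theorem 5

**The construction.** Let $N=\lceil2n/\varepsilon\rceil$, let $\mathcal D$ be uniform on $\{1,\dots,N\}$, and split $\theta$ into blocks $\theta^{(1)},\dots,\theta^{(N)}\in\mathbb R^2$. Let $\phi_0(y)=1-\cos^{2j}(y/2)$, with $j$ so large that the mean of $\phi_0$ over a period is at least $1-\varepsilon/2$. For $r>0$ and an integer $K$, both chosen below, define

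$$\varphi(z)=1-\chi(\|z\|/r)\big(1-\phi_0(K\arg z)\big),\qquad f(\theta,x)=M\varphi(\theta^{(x)}).$$

The function $\varphi$ is smooth with bounded derivatives, and

$$\phi_0(K\arg z)\le\varphi(z)\le1,\qquad-1\le\langle z,\nabla\varphi(z)\rangle\le0.\tag{13}$$

Thus H1 and H2 hold.

If $x$ is not in the sample, the block $\vartheta_t^{(x)}$ has a rotation invariant density. By (13),

$$\mathbb ER(\vartheta_t)\ge(1-n/N)(1-\varepsilon/2)\ge1-\varepsilon.$$

If $x$ occurs $n_x\ge1$ times, then given the sample, $Z_t=\vartheta^{(x)}_t$ is a Markov process with generator

$$\mathcal G=-\Big\langle\frac\lambda\gamma z+m\nabla\varphi(z),\nabla\Big\rangle+\mathcal N_2,\qquad m=\frac{Mn_x}{\gamma n}\in\Big[\frac M{\gamma n},\frac M\gamma\Big].$$

Here $\mathcal N_i=-(\zeta/\gamma)^\alpha(-\Delta)^{\alpha/2}$ on $\mathbb R^i$, with Lévy measure $\nu_i$. It remains to show that $\mathbb E\varphi(Z_t)\le\varepsilon$ for $t\ge t_0$. All estimates below are uniform in $m$.

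**Step 1: the radius.** Let $U(z)=(1+\|z\|^2)^{1/2}$. Since $\alpha>1$, the function $\mathcal N_2U$ is bounded. By (13), $\mathcal GU\le-(\lambda/\gamma)U+C$ with $C$ independent of $r$ and $K$. Hence $\sup_t\mathbb E\|Z_t\|$ is bounded independently of $r$ and $K$.

Next let $U_r(z)=(1+\|z\|^2/r^2)^{-(2-\alpha)/2}$ and $p=(2+\alpha)/(2-\alpha)$. In $\mathbb R^2$, the function $(-\Delta)^{\alpha/2}U_1$ is a positive constant multiple of $U_1^p$ (Lieb, 1983; Chen et al., 2006). By scaling, $\mathcal N_2U_r=-C'r^{-\alpha}U_r^p$ with $C'>0$.

Because $U_r$ is radially decreasing, (13) gives $-\langle\nabla\varphi,\nabla U_r\rangle\le0$. Also $-\langle z,\nabla U_r\rangle\le1$. Dynkin's formula and Jensen's inequality therefore give

$$\frac d{dt}\mathbb EU_r(Z_t)\le\frac\lambda\gamma-C'r^{-\alpha}\big(\mathbb EU_r(Z_t)\big)^p.$$

Fix any positive level. For small $r$, the right-hand side is at most $-1/t_0$ whenever $\mathbb EU_r(Z_t)$ is at or above that level. Since $U_r\le1$, it follows that $\sup_{t\ge t_0}\mathbb EU_r(Z_t)\to0$ as $r\to0$, uniformly in $K$. Moreover, $U_r\ge10^{-1/2}$ on $\{\|z\|\le3r\}$.

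We can therefore fix $r$, then $\rho>3r$, and a smooth function $\psi$ with values in $[0,1]$, supported in $[2r,2\rho]$ and equal to $1$ on $[3r,\rho]$, such that

$$\mathbb E\psi(\|Z_t\|)\ge1-\varepsilon/3\qquad\text{for all }t\ge t_0\text{ and all }K.\tag{14}$$

**Step 2: an angular test function.** Let $\phi(y)=\phi_0(y)+\sin^{2k}(y/2)$ with $k\ge1$. Then $\phi(0)=0$ and $\phi(\pi)=2$. The product $\phi_0'\phi'$ is nonnegative and vanishes only on $\pi\mathbb Z$. Furthermore,

$$
\mathcal N_1\phi(0)\le C_0:=\int\big(\phi_0(y)+\sin^2(y/2)\big)\nu_1(dy),\qquad\mathcal N_1\phi(\pi)\le-\int\big(1-\cos^{2k}(y/2)\big)\nu_1(dy).
$$

The last bound tends to $-\infty$ as $k\to\infty$, by monotone convergence.

Put $\delta=(\varepsilon/3)(r/\rho)^\alpha$ and $A_0=(C_0+1)/\delta$. Fix $k$ with $\mathcal N_1\phi(\pi)<-2A_0$. Then

$$\mathcal N_1\phi<A_0(\delta-\phi)\tag{15}$$

at $0$ and $\pi$, and hence on a neighborhood of $\pi\mathbb Z$.

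**Step 3: the angle.** Let $\Phi(z)=\psi(\|z\|)\,\phi(K\arg z)$. By scaling,

$$K^{-\alpha}\mathcal N_2\Phi(z)=\frac12\int\big[\Phi(z+w/K)+\Phi(z-w/K)-2\Phi(z)\big]\nu_2(dw).$$

Since $\|\nabla^2\Phi\|\le CK^2$, the integrand is bounded by $C\min\{1,\|w\|^2\}$, uniformly in $z$ and $K$. Let $z^\perp$ be the rotation of $z$ by $\pi/2$. For fixed $w$, as $K\to\infty$,

$$\Phi(z\pm w/K)-\psi(\|z\|)\,\phi\Big(K\arg z\pm\frac{\langle w,z^\perp\rangle}{\|z\|^2}\Big)\to0\qquad\text{uniformly in }z.$$

Every one-dimensional projection of $\nu_2$ equals $\nu_1$. Dominated convergence thus gives, uniformly in $z$,

$$\mathcal N_2\Phi=K^\alpha\psi\,\|z\|^{-\alpha}(\mathcal N_1\phi)(K\arg z)+o(K^\alpha).$$

On the support of $\Phi$ we have $\varphi=\phi_0(K\arg z)$, and the weight decay term of $\mathcal G\Phi$ is bounded uniformly in $K$. Hence

$$\mathcal G\Phi=K^\alpha\psi\,\|z\|^{-\alpha}\Big[\mathcal N_1\phi-m\,(K/\|z\|)^{2-\alpha}\,\phi_0'\phi'\Big](K\arg z)+o(K^\alpha).$$

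Near $\pi\mathbb Z$, the bracket is at most $A_0(\delta-\phi)$ by (15). Away from $\pi\mathbb Z$, the same bound holds for $\|z\|\le2\rho$ once $K$ is large, because $\alpha<2$. Therefore

$$\mathcal G\Phi\le A_0K^\alpha\big(\delta(2r)^{-\alpha}-(2\rho)^{-\alpha}\Phi\big)+o(K^\alpha).$$

Grönwall's inequality gives

$$\sup_{t\ge t_0}\mathbb E\Phi(Z_t)\le\delta(\rho/r)^\alpha+o(1)\le2\varepsilon/3$$

for large $K$. Since $\varphi\le\Phi+1-\psi$, combining this with (14) gives $\mathbb E\varphi(Z_t)\le\varepsilon$. $\blacksquare$

### B.2 Proof of Proposition 7

For SGD, $s^\alpha=(\zeta/\gamma)^\alpha\int_0^\infty e^{-\alpha ht/\gamma}dt$, which gives the first formula.

For SGDm, $s^\alpha=\zeta^\alpha\int_0^\infty|g|^\alpha dt$, where $g''+\gamma g'+hg=0$, $g(0)=0$ and $g'(0)=1$. The energy $g'^2+hg^2$ has derivative $-2\gamma g'^2$. Hence $hg^2\le1$ and $\int g'^2=1/(2\gamma)$. Multiplying the equation by $g$ and integrating gives $\int hg^2=\int g'^2$. Thus

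$$\int(hg^2)^{\alpha/2}\ge\int hg^2=\frac1{2\gamma},$$

which is the first inequality. The second follows from $\Gamma(1+\alpha/2)\le1$. $\blacksquare$

## C Proof of the Result in Section 5

Let $\mathcal A=v\,\partial_Y-v\,\partial_v-(-\partial_v^2)^{\alpha/2}$, acting on functions of $(Y,v)\in\mathbb R^2$. The next lemma provides a periodic potential of arbitrarily small height that produces a net drift. It is proved in Appendix C.2.

**Lemma 12.** *Let $1<\alpha<2$. There is a constant $C_\alpha$ such that, for all small $\delta>0$, there exist $j>0$, $w\in C_b^2(\mathbb R^2)$ and a smooth periodic function $G$ with $0\le G\le3\delta$ and $|G'|\le2\delta$, for which the force $h=-G'$ satisfies*

$$\mathcal Aw+h(Y)\,\partial_vw+h(Y)\ge j\big(1-C_\alpha\delta(1+|v|)\big).\tag{16}$$

### C.1 Proof of Theorem 8

**The construction.** Take $G,h,w,j$ from Lemma 12. Here $\delta\le\min\{1/6,M/(3n)\}$ will be fixed below, independently of $t$. Let $G_t$ be $G$ times a smooth compactly supported cutoff, chosen so that $0\le G_t\le G$, $|G_t'|\le1$, and $G_t=G$ on $[-t^2,t^2]$.

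Let $N=\lceil2n^2/\varepsilon\rceil$ and let $\mathcal D$ be uniform on $\{1,\dots,N\}$. Write $\theta=(y^{(1)},\dots,y^{(N)},z)$ with $z\in\mathbb R^D$. With $\sigma=\sigma_\theta=t^q$, define

$$\varrho=\frac{\|z\|}{\sigma\sqrt D},\qquad f(\theta,x)=n\,\chi(2\varrho)\,G_t\big(y^{(x)}/\varrho\big),\qquad\ell(\theta,x)=\mathbf 1\{y^{(x)}\le0\}.$$

The loss $f$ is smooth with bounded derivatives. The ratio $y^{(x)}/\varrho$ is scale-invariant, so $0\le\langle\theta,\nabla f\rangle\le3n\delta\le M$. Thus H1 and H2 hold.

If $x$ is not in the sample, $y^{(x)}_t$ is symmetric. Hence $\mathbb ER(\theta_t)\ge\frac12(1-n/N)\ge\frac12-\varepsilon$.

With probability at least $1-\varepsilon/2$ the sample points are distinct. Fix such a sample and a point $x$ in it. Write $y_s$ for the coordinate $y_s^{(x)}$ and $v_s$ for its velocity. Then

$$dy_s=v_s\,ds,\qquad dv_s=(H_s-v_s-\lambda y_s)\,ds+dL^{(x)}_s,\qquad H_s=-\frac{\chi(2\varrho_s)}{\varrho_s}\,G_t'(y_s/\varrho_s),\tag{17}$$

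where $|H_s|\le8$. Below, $o_P$ refers to convergence in probability as $t\to\infty$. Note that $\lambda t\to0$, since $q>1/2$.

**Step 1: a priori bounds.** Let $g''+g'+\lambda g=0$, $g(0)=0$ and $g'(0)=1$. For $\lambda<1/4$, the function $g$ is nonnegative and unimodal. Also $g\le1$, because $g'+g$ is nonincreasing, and $|g'|\le1$, because the energy is nonincreasing. Hence $\int_0^\infty|g'|\le2$ and $\int_0^\infty|gg'|\le1$.

Variation of constants gives

$$v_s=-\lambda y_0\,g(s)+v_0\,g'(s)+\int_0^sg'(s-r)\,\big(H_r\,dr+dL_r^{(x)}\big).$$

The stable integral has scale at most $2^{1/\alpha}$. So there is $C_1$, depending only on $\alpha$, such that

$$\sup_{s\le t}\mathbb E|v_s|\le C_1,\qquad\mathbb E\sup_{s\le t}|y_s|\le(1+C_1)\,t.\tag{18}$$

We now fix $\delta$ so small that $2C_\alpha\delta(1+C_1)\le\varepsilon/4$.

**Step 2: the norm is almost constant.** For the matched initialization, $A\Sigma_0+\Sigma_0A^\top=-2Te_2e_2^\top$. Since $e^{As}e_2=(g(s),g'(s))^\top$, equation (5) gives

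$$\Sigma^{12}_s=\int_0^s(gg')(s-r)\,(dS_r-2T\,dr).$$

Because $S_t$ has the law of $t^{2/\alpha}S_1$ and $q>1/\alpha$,

$$\frac2{\sigma^2}\int_0^t|\Sigma_s^{12}|\,ds\le\frac{2(S_t+2Tt)}{t^{2q}}=o_P(1).\tag{19}$$

In particular $\Sigma^{11}_t/\sigma^2=1+o_P(1)$.

Now fix $t$ and let $D\to\infty$. We have $\sup_\theta\|\nabla_z\widehat F\|=O(D^{-1/2})$. So on $[0,t]$, the pair $(z_s,\dot z_s)$ is within $O(D^{-1/2})$ of the solution for $f=0$. Given $S$, that solution has i.i.d. coordinate pairs with law $\mathcal N(0,\Sigma_s)$.

Since $\frac d{ds}\varrho_s^2=2\langle z_s,\dot z_s\rangle/(\sigma^2D)$, the law of large numbers applies in $L^1$ conditionally on $S$, uniformly in $s\le t$. It shows that

$$\Delta:=|\varrho_0^2-1|+\int_0^t\Big|\frac d{ds}\varrho_s^2\Big|\,ds$$

converges in probability to the left-hand side of (19). We choose $D=D(t)$ so large that $\Delta=o_P(1)$.

**Step 3: the drift.** Put $Y_s=y_s/\max\{\varrho_s,1/2\}$. With probability tending to one, $\Delta\le1/2$ and $\sup_{s\le t}|y_s|\le t^2/2$. On that event, $H_s=h(Y_s)/\varrho_s$ and

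$$
\int_0^t\Big(|\dot Y_s-v_s|+|H_s-\lambda y_s-h(Y_s)|\Big)ds\le C\Delta\Big(t+\int_0^t|v_s|\,ds+\sup_{s\le t}|y_s|\Big)+\lambda t\sup_{s\le t}|y_s|.
$$

By (18), the right-hand side is $o_P(t)$.

Apply Itô's formula to the bounded process $w(Y_s,v_s)$. Its martingale part has variance $O(t)$, since $w$ and $\partial_vw$ are bounded. By the preceding estimate,

$$\int_0^t(\mathcal Aw+h\,\partial_vw)(Y_s,v_s)\,ds=o_P(t).$$

Integrating (17) gives

$$y_t+v_t=y_0+v_0+\int_0^t(H_s-\lambda y_s)\,ds+L_t^{(x)}.$$

The terms $y_0$, $v_0$, $v_t$ and $L^{(x)}_t$ are all $o_P(t)$. Together with (16), this yields

$$y_t=\int_0^th(Y_s)\,ds+o_P(t)\ge jt-jC_\alpha\delta\int_0^t(1+|v_s|)\,ds+o_P(t).$$

By Markov's inequality, (18) and the choice of $\delta$, the subtracted term exceeds $jt/2$ with probability at most $\varepsilon/4$. Hence, for large $t$,

$$\mathbb P(y_t\ge jt/4)\ge1-\varepsilon/2.$$

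Adding the probability of a repeated sample point gives $\mathbb E\hat R(\theta_t)\le\varepsilon$.

**Step 4: the relative entropy.** Apply the Donsker–Varadhan inequality to $(y^{(x_1)})^2/(4\Sigma_t^{11})$, whose exponential has $\pi_t$-integral $\sqrt2$. For large $t$, with probability at least $1/2$, both $y_t^{(x_1)}\ge jt/4$ and $\Sigma_t^{11}\le2\sigma^2$ hold. Therefore

$$\mathbb E\,\mathrm{KL}(\mu_t\|\pi_t)\ge\frac{j^2\,t^{2-2q}}{256}-\log\sqrt2.\qquad\blacksquare$$

### C.2 Proof of Lemma 12

We construct $w$ by a third-order perturbed test function expansion.

For real $k$ with $0<|k|\le1$, put $\xi_s=k(1-e^{-s})$ and $I_s=\int_0^s|\xi_r|^\alpha dr$. Bernoulli's inequality gives $|k|^\alpha(s-2)\le I_s\le|k|^\alpha s$. The function $E_s=\exp(ikY+i\xi_sv-I_s)$ solves $\partial_sE_s=\mathcal AE_s$. Hence

$$\mathcal R\,e^{ikY}:=\int_0^\infty E_s\,ds$$

belongs to $C_b^2$ and satisfies $\mathcal A\mathcal R\,e^{ikY}=-e^{ikY}$.

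We have $e^{-I_s}=e^{-|k|^\alpha s}(1+O(|k|^\alpha))$ and $e^{i\xi_sv}=1+O(|kv|)$. Since $\alpha>1$, it follows that

$$
\partial_v\mathcal R\,e^{ikY}=ik\,e^{ikY}\int_0^\infty(1-e^{-s})\,e^{i\xi_sv-I_s}ds=ik|k|^{-\alpha}e^{ikY}\Big(1+O\big(|k|(1+|v|)\big)\Big).\tag{20}
$$

All implied constants depend only on $\alpha$. We extend $\mathcal R$ by linearity. It maps real functions to real functions.

On $2\pi$-periodic trigonometric polynomials of mean zero, let $\mathsf m$ be the Fourier multiplier $e^{iky}\mapsto ik|k|^{-\alpha}e^{iky}$. It is real and skew-adjoint. Writing $\langle\cdot\rangle$ for the mean over a period, define

$$\phi_1=\cos y-\cos2y,\qquad\phi_2=\phi_1\,\mathsf m\phi_1,\qquad J=\langle\phi_1\,\mathsf m\phi_2\rangle,\qquad\phi_3=\phi_1\,\mathsf m\phi_2-J.$$

The functions $\phi_1,\phi_2,\phi_3$ have mean zero and degree at most $6$. Since $\mathsf m\phi_1=-\sin y+2^{1-\alpha}\sin2y$,

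$$J=-\big\langle\phi_1(\mathsf m\phi_1)^2\big\rangle=2^{-\alpha}-\tfrac14.$$

This is positive precisely because $\alpha<2$.

For small $\delta$, define $\Lambda\ge6$ by $\delta=\Lambda^{(1-\alpha)/2}$, and let $\tau=\Lambda^{(\alpha-3)/2}$. Then

$$\tau\le\delta,\qquad\frac1{\tau\Lambda}=\delta,\qquad\tau\Lambda^{1-\alpha}=\frac\delta\Lambda.$$

Put $\phi=\tau\phi_1+\tau^2\phi_2+\tau^3\phi_3$, and set

$$h(Y)=\tau\Lambda^{1-\alpha}\phi_1(Y/\Lambda),\qquad w=\Lambda^{1-\alpha}\,\mathcal R\big[\phi(\cdot/\Lambda)\big].$$

Let $G$ be the antiderivative of $-h$ with minimum $0$. It is periodic, with $G\le3\delta$ and $|G'|\le2\delta$.

By (20), $\partial_vw=(\mathsf m\phi)(Y/\Lambda)+O(\tau(1+|v|)/\Lambda)$. By the definitions of $\phi_2$ and $\phi_3$,

$$-\phi+\tau\phi_1\,\mathsf m\phi+\tau\phi_1=\tau^3J+\tau^4\phi_1\,\mathsf m\phi_3.$$

Consequently,

$$\mathcal Aw+h\,\partial_vw+h=\Lambda^{1-\alpha}\tau^3\Big(J+O(\tau)+O\Big(\frac{1+|v|}{\tau\Lambda}\Big)\Big).$$

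This gives (16) with $j=\Lambda^{1-\alpha}\tau^3J$. $\blacksquare$

## D Proofs of the Results in Section 6

### D.1 Proof of Theorem 9

Fix the dataset and the path of $S$. The noise increments are then independent and Gaussian.

**Step 1: one iteration.** Given the mini-batch, a step of (1) is the shear

$$\mathcal K(\theta,v)=\big(\theta,\,v+e(\theta)\big),\qquad e=-\frac\eta\beta\nabla\tilde F_{k+1},$$

followed by the step of (1) with $f=0$. The shear is a bijection that preserves Lebesgue measure. Up to an additive constant, the density of $\pi^\eta_k$ satisfies

$$-\log\pi_k^\eta(\theta,v)=\frac{a_k^\eta\|\theta\|^2-2b_k^\eta\langle\theta,v\rangle+c^\eta_k\|v\|^2}{2T}.$$

A change of variables therefore gives

$$
\mathrm{KL}(\mathcal K_\#\mu^\eta_k\,\|\,\pi^\eta_k)=\mathrm{KL}(\mu^\eta_k\|\pi^\eta_k)+\frac1T\int\Big(\langle e(\theta),\,c_k^\eta v-b_k^\eta\theta\rangle+\frac{c_k^\eta}2\|e(\theta)\|^2\Big)d\mu_k^\eta.
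$$

The step with $f=0$ is a Markov kernel that maps $\pi^\eta_k$ to $\pi^\eta_{k+1}$, so it does not increase the relative entropy. We then average over the mini-batch, using the convexity of $\mathrm{KL}$ and the unbiasedness of $\nabla\tilde F_{k+1}$. Summing over $k$, with $\mu_0^\eta=\pi^\eta_0$, proves (9).

**Step 2: convergence of the scheme.** Write $Z_s=(\theta_s,v_s)$ and $Z_k^\eta=(\Theta_k,V_k)$. Let $\mathsf b$ be the drift of (2), which is Lipschitz. Let $\|\cdot\|_2$ be the $L^2$ norm under $\mathbb E^S$. Constants in this step may depend on everything except $\eta$.

The gradients grow at most linearly. So Grönwall's inequality bounds $\|Z_s\|_2$ and $\|Z^\eta_k\|_2$ uniformly for $s,k\eta\le t$. It follows that

$$\|Z_s-Z_r\|_2^2\le C\big((s-r)^2+S_s-S_r\big),\qquad r\le s\le t.\tag{21}$$

Summing (1) and subtracting (2) gives

$$
\begin{aligned}
Z_k^\eta-Z_{k\eta}={}&\eta\sum_{i<k}\big(\mathsf b(Z^\eta_i)-\mathsf b(Z_{i\eta})\big)+\int_0^{k\eta}\big(\mathsf b(Z_{\eta\lfloor s/\eta\rfloor})-\mathsf b(Z_s)\big)ds\\
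&+\Big(\eta(V_k-V_0),\ \eta\sum_{i<k}(\nabla\widehat F-\nabla\tilde F_{i+1})(\Theta_i)\Big).
\end{aligned}
$$

The integral is $O(\sqrt\eta)$ in $L^2$, by (21) and the bound $\int_0^t(S_s-S_{\eta\lfloor s/\eta\rfloor})\,ds\le\eta S_t$. The last term is also $O(\sqrt\eta)$, because its second component is a martingale. The discrete Grönwall inequality gives

$$\max_{k\le N}\|Z^\eta_k-Z_{k\eta}\|_2=O(\sqrt\eta).$$

This proves both weak convergence statements. Applied with $f=0$, it also shows that $b^\eta_k-b_{k\eta}$ and $c^\eta_k-c_{k\eta}$ tend to zero uniformly in $k$.

**Step 3: the limit of (9).** The terms of (9) that contain $\eta^2$ sum to $O(\eta)$. Up to $o(1)$, the other terms form a Riemann sum of

$$s\mapsto\frac1T\,\mathbb E^S\big\langle\nabla\widehat F(\theta_s),\,b_s\theta_s-c_sv_s\big\rangle.$$

This function is bounded, and by (21) it is continuous except at the countably many jump times of $S$. The sums therefore converge to its integral over $[0,t]$. Since $d\theta_s=v_s\,ds$, we have $d\bar F_s=\mathbb E^S\langle\nabla\widehat F(\theta_s),v_s\rangle\,ds$, so the integral equals $\mathcal J_t$. $\blacksquare$

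### D.2 Proof of Corollary 10

Inequality (12) holds for $\Theta_N$, $\mu_N^\eta$ and $\pi_N^\eta$, with the same proof. By Theorem 9, Fatou's lemma for uniformly bounded functions, and Theorem 2,

$$\limsup_{N\to\infty}\mathbb E\min\{\mathrm{KL}(\mu_N^\eta\|\pi_N^\eta),2\tau\}\le\mathbb E\mathcal J_t\le\mathcal I_t.$$

Taking $\tau=\sqrt{8n\mathcal I_t}$ proves the claim. $\blacksquare$
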